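# The Price of Integral Privacy: Redundancy plus Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral privacy requires the output of a sampler to be $\varepsilon$-indistinguishable across *all* input datasets, which protects groups of every size. Known samplers for continuous data spend a budget that grows linearly with the number of points released, or inflate their noise by the size of the dataset. We determine the budget that is really needed. Suppose a sampler sees $m\ge 2k$ observations from an $s$-Hölder density on $[0,1]^d$, bounded away from zero, and must output $k$ points that are jointly close in total variation to a fresh sample. For every $s>0$ and every $d$, at any small fixed accuracy, the optimal budget is
$$k^{d/(2s+d)}+k\log\left(1+k^{d/(2s)}/m\right)$$
up to constant factors. We also obtain the dependence on the accuracy, and a polynomial-time sampler attains the bound. The first term is the redundancy of universal coding. The second is the information that any accurate generator, private or not, must reveal about its particular training set. The same two quantities govern the budget for an arbitrary class of distributions. Independent draws from a mollifier, the release of a private density, and group privacy are all polynomially suboptimal when data is plentiful.

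## 1 Introduction

Differential privacy (DP) hides a change in one record. Husain, Cranko and Nock (2018) proposed to hide a change in the whole dataset, and called this *integral privacy*. They obtained it for sampling by learning a density inside a *mollifier*, a set of densities whose pairwise ratios are bounded.

They also pointed out the cost: releasing $k$ points multiplies the budget by $k$. The alternative they considered is to publish a private density (Aldà and Rubinstein, 2017). It can be sampled without limit, but its sensitivity must be multiplied by the number $m$ of observations. This comparison leaves open the basic question about the model: *what is the smallest budget with which $m$ observations can be turned into $k$ faithful synthetic points?*

We answer it for smooth densities. Let $\alpha$ be the allowed total variation distance between the release and $k$ fresh points. If $m\ge2k$ and $\alpha_0^k\le\alpha\le\alpha_0$, for a constant $\alpha_0$, the optimal budget is

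$$\varepsilon^*\ \asymp\ k^{\frac d{2s+d}}+k\log\Big(1+\frac Dm\Big)+\log\frac1\alpha,\qquad D:=\Big(\frac k{\alpha^2}\Big)^{\frac d{2s}}. \tag{1}$$

The upper and lower bounds differ only by constant factors. At fixed accuracy and as $k\to\infty$, the budget *per released point* vanishes exactly when $m/k^{d/(2s)}\to\infty$.

| Route to integral privacy | Budget | Lipschitz densities on $[0,1]$ |
|---|---|---|
| $k$ draws from a mollifier | $\gtrsim k$ | $\gtrsim k$ |
| DP followed by group privacy | $\gtrsim k^{1/2+d/(4s)}$ | $\gtrsim k^{3/4}$ |
| Publish a private density, then sample it | $\gtrsim k^{2d/(4s+d)}$ | $\gtrsim k^{2/5}$ |
| **Optimal (this paper)** | $\asymp k^{d/(2s+d)}$ | $\asymp k^{1/3}$ |

*Table 1: Budgets at fixed accuracy when $m\ge k^{2s/(2s+d)+d/(2s)}$ (Theorems 6 and 7).*

▷ **The upper bound** mollifies the entire release at once. We put coarse descriptions of the data in an urn and draw $k$ of them without replacement. The draw is kept unless it is far more likely than under a data-independent law, which we take from universal coding. An exact urn identity bounds the probability of this event.

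▷ **The lower bound** is a statement about memorization. To imitate $k$ fresh points, a generator must respond to about $D$ directions in the density, each of which may be too weak to estimate. In doing so it also responds to the sampling noise of its training set. We show that this reveals order $k\log(1+D/m)$ nats.

▷ **Scope.** Constants depend on the dimension and the smoothness class, which the sampler knows. Formula (1) does not cover $m<2k$ or $\alpha<\alpha_0^k$. It also shows that no bounded total budget allows arbitrarily large faithful releases.

§2 reviews related work. §3 gives definitions and a result for arbitrary classes. §4 presents the sampler and the main theorems. §5 discusses consequences and §6 concludes. All proofs are in the Appendix.

## 2 Related work

Integral privacy is local DP for a client who holds a whole dataset, and later work uses that name (Husain et al., 2020). Park, Asoodeh and Lee (2024) found minimax optimal samplers for one point, and Lee, Ghoukasian and Asoodeh (2026) studied their composition.

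The closest work is Asoodeh (2026), who allows dependent outputs when the sampler is given the distribution $P$ itself. On a fixed finite alphabet he obtains a budget logarithmic in $k$ through normalized maximum likelihood, so the link between multi-sampling and universal coding appears there. For continuous densities with bounded ratios he clips the joint likelihood, and proves that the budget stays linear in $k$. On finite alphabets he also shows that replacing $P$ by $m$ observations costs at most $\binom k2/m$ in total variation. To our knowledge, neither a sublinear budget for a nonparametric class nor the sharp dependence on $m$ was known.

Under central DP, sampling was introduced by Raskhodnikova et al. (2021) and extended to many outputs by Cheu and Nayak (2025) and Moayedi, Yassaee and Ebrahimi (2026). Pierquin et al. (2026) study how samples can be more private than the model that generates them. Hayashi and Tan (2018) find the memory needed to regenerate a sample from a parametric family.

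We measure memorization as do Brown et al. (2021) and Feldman, Kornowski and Lyu (2025). The latter prove trade-offs with the sample size for classification. Our lower bound belongs to the family of fingerprinting and score attacks (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023), and its last step resembles the comparison of Fisher and mutual information by Barnes and Özgür (2021).

The sampler borrows predictive coding (Rissanen, Speed and Yu, 1992; Yang and Barron, 1999) and the product estimators of Bernoulli factories (Keane and O'Brien, 1994). Comparisons between urn draws and independent draws go back to Stam (1978) and Diaconis and Freedman (1980).

## 3 Basic definitions and results

▷ **Samplers.** Let $\mathcal X$ be a standard Borel space and $\mathcal P$ a class of distributions on it. A sampler $\mathcal A$ maps a dataset $x$ to a law $\mathcal A(x)$ on $\mathcal X^k$. We write $X\sim P^{\otimes m}$ for the data, $Y\sim\mathcal A(X)$ for the release, and $\mathcal AP$ for the law of $Y$.

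**Definition 1.** $\mathcal A$ is *$\varepsilon$-integrally private* ($\varepsilon$-IP) if $\mathcal A(x)\le e^\varepsilon\mathcal A(x')$, as measures, for all datasets $x,x'$. It is *$\alpha$-accurate* if $\mathrm{TV}(\mathcal AP,P^{\otimes k})\le\alpha$ for all $P\in\mathcal P$. The infimum of the budgets of $\alpha$-accurate samplers is $\varepsilon^*(m,k,\alpha)$.

Privacy must hold for all datasets. The class $\mathcal P$ enters only through accuracy.

▷ **Mollifying a whole release.** Fix a data-independent law $Q$ and $t\ge0$. Given a draw $y$ from a law $H$, the *$(Q,t,\alpha)$-filter* replaces $y$ by a fresh draw from $Q$ in two cases: when $\frac{dH}{dQ}(y)>e^t$, and when an independent coin of bias $\alpha$ lands heads. The ratio is taken to be infinite on the singular part of $H$.

**Lemma 2.** *For every $H$, the filtered law lies between $\alpha Q$ and $(e^t+1)Q$. Hence, however $H$ is computed from the data, the filtered draw and any post-processing of it are $(t+\log(2/\alpha))$-IP.*

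(Proof in Appendix, §7.1.)

▷ **Two sources of leakage.** A release reveals something about $P$, and something about $X$ given $P$. Define
$$\mathrm{Red}(k,\alpha)=\inf_{Q,(R_P)}\ \sup_{P\in\mathcal P}\mathrm{KL}(R_P\|Q),\qquad \mathrm{Mem}(m,k,\alpha)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}I_P(X;Y).$$
The first infimum ranges over laws $Q$ and families with $\mathrm{TV}(R_P,P^{\otimes k})\le\alpha$, so Red is a smoothed minimax redundancy. The second ranges over all $\alpha$-accurate samplers, private or not. The mutual information is computed with $P$ fixed.

**Theorem 3.** *For every class $\mathcal P$, all $m,k$ and $0<\alpha<1/10$, with both quantities evaluated at $\alpha$,*
$$\varepsilon^*(m,k,\alpha)\ge\max\{\mathrm{Red},\mathrm{Mem}\},\qquad \varepsilon^*(m,k,10\alpha)\le\frac{\mathrm{Red}+\mathrm{Mem}+2}\alpha+\log\frac4\alpha .$$

(Proof in Appendix, §7.2.) The two costs can therefore be minimized separately. The main work is to determine Mem, and to combine the costs efficiently and without the factor $1/\alpha$.

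## 4 Mollified urn sampling with optimal guarantees

Fix $d\ge1$, $s>0$ and $L>1$, and let $r=\lceil s\rceil-1$. From now on, $\mathcal P$ consists of the densities $p\ge1/L$ on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$. The constants $c,K,\alpha_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(s,d,L)$. We assume $m\ge2k$ and $0<\alpha\le\alpha_0$, and $D$ is as in (1).

The sampler uses a finite set of *labels*. Each label $z$ names a probability density $g_z$ on a small grid cell. For $s\le1$, this density is uniform on the cell of a data point. For $s>1$, it is a Bernstein polynomial on that cell, chosen with the help of nearby data points. The reference law $Q$ generates labels in blocks of doubling length, drawing each block from an estimate fitted to the previous one. It never sees the data. Both constructions are given in §7.3.

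> **Algorithm 1: Mollified Urn Sampler (MUS)**
>
> 1. Use the data to fill an urn with $N=\lceil3m/4\rceil$ labels.
> 2. Draw $\mathbf z=(z_1,\dots,z_k)$ without replacement. Let $H$ be the law of this draw given the contents of the urn.
> 3. Apply the $(Q,t,\alpha)$-filter to $\mathbf z$, with $t$ a constant multiple of the right side of (1).
> 4. Return independent points $Y_i\sim g_{z_i}$.
>
> On a dataset of size other than $m$, draw $\mathbf z\sim Q$ and go to step 4.

▷ **MUS is private and accurate.**

**Theorem 4.** *Run with a small constant multiple of $\alpha$, MUS is $\alpha$-accurate and $\varepsilon$-IP with*
$$\varepsilon\lesssim k^{d/(2s+d)}+k\log(1+D/m)+\log(1/\alpha).$$
*The number of real arithmetic operations and uniform draws that it uses is polynomial in $m$ and $1/\alpha$.*

(Proof in Appendix, §7.3.)

▷ **Every accurate generator memorizes.** The next result assumes no privacy.

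**Theorem 5.** *For every $\alpha$-accurate sampler there is $P\in\mathcal P$ with*
$$I_P(X;Y)\ \ge\ \sum_{i=1}^mI_P(X_i;Y)\ \gtrsim\ k\log(1+D/m).$$
*If $m\le kD$, this is sharp: $\mathrm{Mem}(m,k,\alpha)\asymp k\log(1+D/m)$.*

(Proof in Appendix, §7.4.)

▷ **MUS is optimal.** This is our main result.

**Theorem 6.** *For all $k\ge1$, $m\ge2k$ and $\alpha_0^k\le\alpha\le\alpha_0$,*
$$\varepsilon^*(m,k,\alpha)\asymp k^{d/(2s+d)}+k\log(1+D/m)+\log(1/\alpha).$$

(Proof in Appendix, §7.5.) For example, Lipschitz densities on $[0,1]$ have $\varepsilon^*\asymp k^{1/3}+k^{3/2}/m$ at fixed accuracy. A budget $K\le\varepsilon\le c\sqrt m$ then buys order $\min\{\varepsilon^3,(m\varepsilon)^{2/3}\}$ faithful points, while independent draws from a mollifier buy $O(\varepsilon)$.

▷ **The earlier routes cannot reach the optimum.**

**Theorem 7.** *Consider an $\alpha_0$-accurate sampler.*

*(a) If it draws its points independently from a density in a mollifier with ratios at most $e^{\varepsilon_1}$, the composed budget satisfies $k\varepsilon_1\gtrsim k$.*

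*(b) If it is $\varepsilon_1$-DP and $m\ge k^{d/(2s)}$, the budget given by group privacy satisfies $m\varepsilon_1\gtrsim k^{1/2+d/(4s)}$.*

*(c) If it publishes a distribution $\hat P$ under $\varepsilon$-IP and then draws from $\hat P^{\otimes k}$, then $\varepsilon\gtrsim k^{2d/(4s+d)}$, however large $m$ is.*

(Proof in Appendix, §7.6.) Part (a) is elementary, and Asoodeh (2026) has exact versions for other classes. Part (c) shows that publishing a generative model can cost polynomially more than publishing the samples it is meant to produce.

## 5 Discussion: integral privacy, data and memorization

Minimax analyses of locally private sampling usually give $P$ to the sampler. On continuous domains this assumption matters a great deal. At fixed accuracy, the redundancy term dominates (1) only when $m\gtrsim k^{2s/(2s+d)+d/(2s)}$. Without smoothness, no finite $m$ suffices. For the class of all densities with $1/2\le p\le3/2$, a sampler that knows $P$ is exact at budget $k\log3$. Lemma 12 below applies to this class with arbitrarily many cells, so $\varepsilon^*(m,k,\alpha)=\infty$ for small $\alpha$ and every finite $m$.

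Approximate privacy does not remove these costs. Suppose an $\alpha$-accurate sampler satisfies Definition 1 only up to an additive slack $\alpha$, and fix $Q=\mathcal A(x_0)$. The part of $\mathcal A(x)$ above $e^\varepsilon Q$ has mass at most $\alpha$. Replacing that part by a multiple of $Q$, and then mixing in $Q$ with weight $\alpha$, shows that $\varepsilon\ge\varepsilon^*(m,k,3\alpha)-\log(2/\alpha)$.

Theorem 5 also constrains generators built without privacy in mind. When $m\lesssim D$, an accurate generator reveals at least a constant number of nats about its training set per generated point.

## 6 Conclusion

The budget for integrally private sampling is governed by what the release must reveal about the distribution and what it must memorize about the data. For Hölder densities we determined this budget up to constants and attained it in polynomial time. The range $m<2k$, errors below $\alpha_0^k$, and the exact cost of publishing a model remain open.

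## Appendix: table of contents

Proofs of Lemma 2 (§7.1), Theorem 3 (§7.2), Theorem 4 (§7.3), Theorem 5 (§7.4), Theorem 6 (§7.5) and Theorem 7 (§7.6).

## 7 Proofs and formal results

### 7.1 Proof of Lemma 2

The filtered law is $(1-\alpha)\mathbf 1\{dH/dQ\le e^t\}H+\beta Q$ for some $\beta\in[\alpha,1]$. This gives both bounds. They survive averaging over $H$ and applying a fixed kernel, and their ratio is at most $2e^t/\alpha$. ∎

### 7.2 Proof of Theorem 3

Let $\mathcal A$ be $\varepsilon$-IP and $\alpha$-accurate, and let $Q=\mathcal A(x_0)$. Every $\mathcal A(x)$ and every $\mathcal AP$ is at most $e^\varepsilon Q$. Hence $\mathrm{KL}(\mathcal AP\|Q)\le\varepsilon$ and $I_P(X;Y)\le\mathbb E\,\mathrm{KL}(\mathcal A(X)\|Q)\le\varepsilon$. This is the lower bound.

For the upper bound, take $\rho>\mathrm{Red}$ with witnesses $Q,(R_P)$, and $\mu>\mathrm{Mem}$ with witness $\mathcal A$. At $Y\sim\mathcal A(X)$, write
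$$\frac{d\mathcal A(X)}{dQ}=\frac{d\mathcal A(X)}{d\mathcal AP}\cdot\frac{d\mathcal AP}{dR_P}\cdot\frac{dR_P}{dQ}.$$
The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. We bound the three factors in turn.

- By Markov's inequality, the first exceeds $e^{(\mu+1)/\alpha}$ with probability at most $\alpha$.
- The set $S$ on which the second exceeds 2 satisfies $\mathcal AP(S)/2\le\mathcal AP(S)-R_P(S)\le2\alpha$.
- The third exceeds $e^{(\rho+1)/\alpha}$ with probability at most $\alpha$ under $R_P$, hence at most $3\alpha$ under $\mathcal AP$.

With $t=(\rho+\mu+2)/\alpha+\log2$, the filter therefore acts with probability at most $9\alpha$. Lemma 2 finishes the proof. ∎

### 7.3 Proof of Theorem 4

It suffices to obtain accuracy $O(\alpha)$, since rescaling $\alpha$ changes the claimed budget by a constant factor. Put $\eta=\alpha/\sqrt k$, so that $D=\eta^{-d/s}$.

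**Scales.** We use three constants: $\theta\in(0,1/2]$ and $n_*\ge18$, which are fixed in Lemma 9, and then a small $c_1\le1$. For $s\le1$, take $\theta=1/2$ and let $h$ be the largest power of two not exceeding $\eta^{1/s}$. For $s>1$, let $b_0$ be the smallest power of two that is at least
$$\min\big\{1,\max\{\eta^{1/s},(n_*/m)^{1/d}\}\big\},$$
and let $h$ be the largest power of two not exceeding $c_1\eta b_0^{1-s}$. Then
$$h^s\le\eta,\qquad\text{and for }s>1,\quad h\le c_1b_0,\quad hb_0^{s-1}\le\eta. \tag{2}$$
If $s\le1$ or $D\le m$, then $h^{-d}\asymp D$. Otherwise $b_0\asymp m^{-1/d}$ and $h^{-d}\asymp m(D/m)^s$. In all cases, for any constant $K$,
$$\log(1+Kh^{-d}/m)\lesssim\log(1+D/m). \tag{3}$$
A *cell* is a dyadic cube of side $h$.

**Local polynomials.** Let Poly be the space of polynomials of degree at most $r$ in each variable. Its dimension is $M=(r+1)^d$. For a cube $B$ of side $b$, write the $L^2(B)$ projection onto Poly as
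$$\Pi_Bf(y)=|B|^{-1}\int_B\Psi_B(y,x)f(x)\,dx.$$
By scaling, $|\Psi_B|\lesssim1$ and $|\nabla_y\Psi_B|\lesssim1/b$. Comparing $p$ with its Taylor polynomial gives, on $B$,
$$|p-\Pi_Bp|\lesssim b^s,\qquad\text{and for }s>1,\quad|\nabla(p-\Pi_Bp)|\lesssim b^{s-1}. \tag{4}$$

On a cell $C$, the tensor Bernstein basis of Poly has $M$ nonnegative elements, indexed by $\nu$. They sum to one, and each has mean $1/M$. Let $g_{C,\nu}$ be these elements normalized to probability densities on $C$. Let $\bar f_C$ be the mean of $f$ on $C$, and let $\Delta_{C,\nu}(f)$ be the $\nu$-th Bernstein coefficient of $\Pi_Cf$ minus $\bar f_C$. This functional is linear, is bounded in sup norm and vanishes on constants. We have
$$\sum_\nu\Delta_{C,\nu}(f)=0,\qquad|\Delta_{C,\nu}(f)|\lesssim h\sup_C|\nabla f|. \tag{5}$$
For $s\le1$, $M=1$ and $\Delta_{C,\nu}=0$.

**Labels.** A label is a triple $z=(C,\iota,\nu)$ with $\iota\in\{0,1\}$, and $g_z=g_{C,\nu}$. We call $(C,\iota)$ its *head*. There are $Z=2Mh^{-d}$ labels. With $\theta_1=\theta$ and $\theta_0=1-\theta$, define
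$$\lambda(z)=\frac{h^d\theta_\iota}M,\qquad Uf(z)=\bar f_C+\frac\iota\theta\Delta_{C,\nu}(f),\qquad w(z)=\lambda(z)\,Up(z).$$
For small $c_1$, (5) gives $Up\in[1/(2L),2L]$. Thus $w$ is a probability law, which we call the *ideal law*. Its head has law $P(C)\theta_\iota$, and
$$w(\nu\mid C,\iota)=\frac1M\Big(1+\frac{\iota\,\Delta_{C,\nu}(p)}{\theta\,\bar p_C}\Big).$$
Summing over $\iota$ and $\nu$ shows that, on each cell $C$,
$$\sum_z\lambda(z)\,Uf(z)\,g_z=\Pi_Cf. \tag{6}$$
So an ideal label decodes to the density equal to $\Pi_Cp$ on each cell. By (4), its $\chi^2$ divergence from $p$ is $O(h^{2s})$. By (2) and Pinsker's inequality, decoding $k$ independent ideal labels gives a law within $O(\alpha)$ of $P^{\otimes k}$.

**Filling the urn.** For $i\le N$, let $C_i$ be the cell of $X_i$, and draw an independent $\iota_i\sim\mathrm{Bernoulli}(\theta)$. The heads are independent and have the ideal law. If $s\le1$, this completes the labels.

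Let $s>1$. If $\iota_i=0$, draw $\nu_i$ uniformly, which is again ideal. An index with $\iota_i=1$ is a *request*, and we serve it from the remaining data.

Level $j\ge0$ consists of the dyadic cubes of side $2^jb_0\le1$. It has its own reservoir of $m_j=\lfloor m/(8(j+1)^2)\rfloor$ data points. The reservoirs fit, because $\sum_jm_j\le\lfloor m/4\rfloor=m-N$. Process the levels in increasing order. In each cube, take the unserved requests in index order, and give each the next $r$ unused points of that level's reservoir that lie in the cube, while supplies last.

Suppose a request in cell $C$ receives $X'_1,\dots,X'_r$ in a cube $B$ of side $b$. Set $\psi_a=\Psi_B(\cdot,X'_a)$ and
$$T_\nu=\Delta_{C,\nu}(\psi_1)\sum_{l=0}^{r-1}\ \prod_{a=2}^{l+1}\big(1-\overline{(\psi_a)}_C\big).$$
Choose $\nu$ with probability $(1+T_\nu/\theta)/M$. By (5), $\sum_\nu T_\nu=0$ and $|T_\nu|\lesssim h/b\le c_1$. So this is a probability vector on every dataset, once $c_1$ is small. A request that is never served receives a uniform $\nu$, and we assign it the side $b=1$.

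**Lemma 8.** *If the points $X'_a$ are independent with law $P(\cdot\mid B)$, the law of $\nu$ has KL divergence $O(h^2b^{2s-2})$ from $w(\cdot\mid C,1)$. The same holds, with $b=1$, for an unserved request.*

*Proof.* Let $f=p/\bar p_B$ and $\pi=\Pi_Bf$. Then $\mathbb E\psi_a=\pi$, so
$$\mathbb ET_\nu=\Delta_{C,\nu}(\pi)\sum_{l<r}(1-\bar\pi_C)^l.$$
By (4) and (5), $\Delta_{C,\nu}(\pi)=\Delta_{C,\nu}(f)+O(hb^{s-1})$ and $\Delta_{C,\nu}(f)=O(h)$. Also $\bar\pi_C=\bar f_C+O(b^s)$, $|1-\bar f_C|\lesssim b$ and $\bar f_C\ge L^{-2}$. The geometric sum is therefore $1/\bar f_C+O(b^r)$. Since $r\ge s-1$,
$$\mathbb ET_\nu=\Delta_{C,\nu}(p)/\bar p_C+O(hb^{s-1}).$$
The ideal probabilities are bounded below by a constant, so $\mathrm{KL}\le\chi^2$ gives the claim. For an unserved request, the probabilities are off by $O(h)$, by (5). ∎

Let $b_{(i)}$ be the side assigned to request $i$.

**Lemma 9.** *For suitable $\theta$ and $n_*$, we have $\ \mathbb E\sum_{i:\iota_i=1}b_{(i)}^{2s-2}\lesssim m\,b_0^{2s-2}$.*

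*Proof.* If $m<n_*$, then $b_0=1$ and the claim is trivial. Otherwise put $n_j=mb_0^d2^j/(j+1)^2$, so that $n_j\ge4n_*/9$. At every level, $m/(8(j+1)^2)\ge n_j/8\ge1$, so the rounding in $m_j$ loses at most a factor 2.

The number $S_B$ of level-$j$ reservoir points in a level-$j$ cube $B$ is thus binomial with mean at least $n_j/(16L)$. With $c_3=(1-e^{-1/r})/(16L)$, this gives
$$\mathbb E\,e^{-\lfloor S_B/r\rfloor}\le e^{1-c_3n_j}.$$
Let $V_B$ count the requests waiting in $B$, and let $W_B=(V_B-\lfloor S_B/r\rfloor)_+$ count those left unserved. Since $S_B$ is independent of $V_B$ and $e^{x_+}\le1+e^x$,
$$\mathbb Ee^{W_B}-1\le e^{1-c_3n_j}\,\mathbb Ee^{V_B}.$$
Let $u_j$ be the maximum of the left side over level-$j$ cubes. At level 0, $V_B$ is binomial and $\mathbb Ee^{V_B}\le e^{2\theta Ln_0}$. Taking $\theta=c_3/(4L)$ gives $u_0\le e^{1-c_3n_0/2}$.

For $j\ge1$, $V_B$ is the sum of $W_{B'}$ over the $2^d$ children $B'$ of $B$. Each $W_{B'}$ is nondecreasing in the initial request counts and in the negated reservoir counts of the cubes inside $B'$. These counts come from independent multinomial vectors, so they are negatively associated. Nonnegative nondecreasing functions of disjoint sets of such variables satisfy $\mathbb E\prod\le\prod\mathbb E$ (Joag-Dev and Proschan, 1983). Hence
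$$u_j\le(1+u_{j-1})^{2^d}e^{1-c_3n_j}.$$
For large $n_*$, induction gives $u_j\le1$ and $u_j\lesssim e^{-c_3n_j/2}$.

Each level has at most $m$ cubes, so the expected number of requests left after level $j$ is at most $mu_j$. The expectation in the lemma is then at most
$$mb_0^{2s-2}+\sum_jmu_j(2^{j+1}b_0)^{2s-2}\lesssim mb_0^{2s-2}.\qquad∎$$

**The urn identity.** We return to general $s>0$. Let $\mathbb P$ be the joint law of the urn and the unfiltered draw $\mathbf z$. Put
$$\Gamma=\binom{N+Z-1}k\Big/\binom Nk\le\Big(1+\frac Z{N-k+1}\Big)^k.$$
Since $N-k+1\ge m/4$, (3) gives $\log\Gamma\lesssim k\log(1+D/m)$.

**Lemma 10.** *There is a law $\mathbb P'$ with $\mathrm{KL}(\mathbb P\|\mathbb P')\lesssim\alpha^2$, under which $\mathbf z\sim w^{\otimes k}$ and*
$$\mathbb E'\big[H(\mathbf z)/w^{\otimes k}(\mathbf z)\big]=\Gamma.$$

*Proof.* Let $\mathcal F$ record all the heads, the ordered list of the $k$ drawn indices, and the cube of each reservoir point at its own level. This determines which reservoir points serve which requests, and no point is used twice. Given $\mathcal F$, the $\nu_i$ are therefore independent, and Lemma 8 applies to each request.

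Define $\mathbb P'$ by giving the $k$ drawn indices their ideal laws $w(\cdot\mid C_i,\iota_i)$, conditionally on $\mathcal F$, and changing nothing else. Then $\mathbf z\sim w^{\otimes k}$. For $s\le1$, $\mathbb P'=\mathbb P$. For $s>1$, each index is drawn with probability $k/N$, independently of how the requests were served. So Lemmas 8 and 9 and (2) give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\lesssim\frac kNh^2mb_0^{2s-2}\lesssim k\eta^2=\alpha^2.$$

Let $a_z$ count the drawn copies of label $z$, and let $\ell_z$ count the copies left in the urn. Then
$$H(\mathbf z)=\frac{\prod_z(\ell_z+1)\cdots(\ell_z+a_z)}{N(N-1)\cdots(N-k+1)}=\Gamma\cdot\mathrm{Pol}_\ell(\mathbf z),$$
where $\mathrm{Pol}_\ell$ is the law of $k$ draws from a Pólya urn with initial weights $\ell_z+1$. Indeed, these weights sum to $N-k+Z$.

Under $\mathbb P'$, condition on $\mathcal F$ and $\ell$, and average $\mathrm{Pol}_\ell(\mathbf z)/w^{\otimes k}(\mathbf z)$ over the drawn $\nu$'s. The result is the Pólya probability of the drawn heads divided by their ideal probability. Merging colours in a Pólya urn gives a Pólya urn, so the numerator depends on $\ell$ only through the heads left behind. Those are independent of the drawn heads, which have the ideal law. The ratio therefore has mean one. ∎

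**The reference law.**

**Lemma 11.** *There are a constant $\gamma>0$ and a law $Q$ on sequences of $k$ labels, not depending on $P$, such that for all $P\in\mathcal P$,*
$$\mathbb E_{\mathbf z\sim w^{\otimes k}}\big[(w^{\otimes k}(\mathbf z)/Q(\mathbf z))^{\gamma/2}\big]\le\exp\big(Kk^{d/(2s+d)}\big).$$
*The law $Q$ can be evaluated and sampled in time polynomial in $k$ and $Z$.*

*Proof.* We first build an estimate $q$ of $w$ from $n\le k$ labels. Let $b$ be the smallest power of two that is at least $n^{-1/(2s+d)}$. By (2), $b\ge h$. There are $G=b^{-d}$ dyadic cubes $B$ of side $b$, and $G\asymp nb^{2s}\asymp n^{d/(2s+d)}$.

Let $\lambda_B$ be $\lambda$ conditioned on the cell lying in $B$. For $\pi\in\mathrm{Poly}$, the equivalence of norms on Poly and (6) give, on $B$,
$$\|U\pi\|_\infty\lesssim\|\pi\|_\infty\lesssim|B|^{-1}\int_B|\pi|\le\|U\pi\|_{L^1(\lambda_B)}\le\|U\pi\|_{L^2(\lambda_B)}.$$
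So $U(\mathrm{Poly})\subset L^2(\lambda_B)$ has an orthonormal basis of at most $M$ uniformly bounded functions. Collect them in a vector $e_B$, extended by zero outside $B$, and set
$$\hat\beta_B=\frac Gn\sum_{i\le n}e_B(z_i),\qquad\hat u=\sum_B\langle\hat\beta_B,e_B\rangle.$$
Clip $\hat u$ to $[1/(2L),2L]$ to get $\tilde u$, and let $q$ be proportional to $\lambda\tilde u$.

Suppose the labels are independent with law $w$. Then $\mathbb E\hat u$ is the projection of $Up$ onto these spaces. The projection is bounded in sup norm and fixes $U\Pi_Bp$, so (4) gives $\|\mathbb E\hat u-Up\|_\infty\lesssim b^s$. Both $\tilde u$ and $Up$ lie in $[1/(2L),2L]$, and the normalizing constant of $q$ is within $\|\tilde u-Up\|_{L^2(\lambda)}$ of one. Hence
$$n\chi^2(w\|q)\lesssim n\|\tilde u-Up\|^2_{L^2(\lambda)}\lesssim G+\sum_B\frac nG\min\{1,|\hat\beta_B-\mathbb E\hat\beta_B|^2\}.$$

Temporarily draw a $\mathrm{Poisson}(n)$ number of labels, keeping the normalization $G/n$. The $\hat\beta_B$ keep their means and become independent. Bernstein's inequality gives
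$$\Pr(|\hat\beta_B-\mathbb E\hat\beta_B|>x)\le2Me^{-cnx^2/G}\qquad(0\le x\le1).$$
So each summand above has a bounded exponential moment at a small constant parameter. Conditioning on exactly $n$ labels costs a factor of at most $e\sqrt n\le e^{KG}$. Thus, for a small $\gamma\le1$,
$$\mathbb E\exp\big(2\gamma n\chi^2(w\|q)\big)\le\exp\big(Kn^{d/(2s+d)}\big). \tag{7}$$

Now define $Q$. Block $l$ consists of the indices in $[2^l,2^{l+1})\cap[1,k]$. Draw $z_1$ from $q_0=\lambda$. For $l\ge1$, draw the labels of block $l$ independently from the estimate $q_l$ computed on block $l-1$.

Under $w^{\otimes k}$, write $\log(w^{\otimes k}/Q)=\sum_l\Lambda_l$, with one term per block. We have $\Lambda_0\le\log(2L)$. For $l\ge1$, Jensen's inequality gives
$$\mathbb E[e^{\gamma\Lambda_l}\mid\text{block }l-1]\le(1+\chi^2(w\|q_l))^{\gamma2^l}.$$
By (7) with $n=2^{l-1}$, we get $\mathbb Ee^{\gamma\Lambda_l}\le\exp(K2^{ld/(2s+d)})$. The $\Lambda_l$ with even $l$ are independent, and so are those with odd $l$. Apply Cauchy–Schwarz to these two groups and sum the geometric series. The running time is clear from the construction. ∎

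**End of the proof.** Under $\mathbb P'$, Lemmas 10 and 11 and Markov's inequality show that, except with probability $2\alpha$,
$$\log\frac{H(\mathbf z)}{Q(\mathbf z)}\le\log\Gamma+Kk^{d/(2s+d)}+K\log\frac1\alpha.$$
Take $t$ at least the right side, as Algorithm 1 allows. By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\lesssim\alpha$. So under $\mathbb P$ the filter acts with probability $O(\alpha)$, and the filtered labels are within $O(\alpha)$ of $w^{\otimes k}$. The remark after (6) gives accuracy, and Lemma 2 gives privacy. Finally, $Z$ is polynomial in $m$ and $1/\alpha$, and $H(\mathbf z)$ is an explicit product. ∎

### 7.4 Proof of Theorem 5

**A family of perturbations.** Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$. Take it odd under $x_1\mapsto1-x_1$ and nonnegative for $x_1<1/2$. Let $\kappa=\int|\phi|$. Split the domain into $G=J^d$ equal cubes, and let $\phi_j$ be the copy of $\phi$ on cube $j$, with the same height. For $0<\delta\le1/2$, put
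$$p_v=1+\delta\sum_jv_j\phi_j,\qquad v\in[-1,1]^G.$$
There is a constant $c_\phi\in(0,1/2]$ such that every $P_v$ lies in $\mathcal P$ when $\delta\le c_\phi J^{-s}$.

Give a point the *sign* $+1$ if it lies in the half of its cube with smaller first coordinate, and $-1$ otherwise. Under $P_v$, each cube has mass $1/G$, and the sign of a point in cube $j$ has mean $\kappa\delta v_j$.

**Lemma 12.** *Let $c_2=\kappa/480$, $\alpha\le c_2/8$, $\delta=4\alpha/(c_2\sqrt k)$ and $m\ge k$. If a sampler is $\alpha$-accurate on all the $P_v$, then for some $v$,*
$$\sum_iI_{P_v}(X_i;Y)\gtrsim k\log(1+G/m).$$

*Proof.* Note that $\delta\sqrt k\le1/2$.

*Step 1: a bounded test that detects $v$.* Let $n$ be the largest odd integer not exceeding $\max\{1,k/G\}$, and let $\omega=\sqrt{n/k}\le1$. For $y\in\mathcal X^k$, call cube $j$ *active* if it contains at least $n$ points of $y$. For an active cube, let $a_j(y)$ be $\omega$ times the majority sign of its first $n$ points. Otherwise let $a_j(y)=0$. At most $k/n$ cubes are active, so
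$$|a_j(y)|\le\omega,\qquad\sum_ja_j(y)^2\le1. \tag{8}$$

Under $P_v^{\otimes k}$, the law of the active set does not depend on $v$, and its expected size is at least $k/(6n)$. For $k<G$, this follows from $G(1-e^{-k/G})\ge k/2$. For $k\ge G$, it follows from $3n\ge k/G$ and the fact that a binomial variable reaches the floor of its mean with probability at least $1/2$.

Let $\mu(u)$ be the mean of the majority of $n$ independent signs of mean $u$. This function is odd, and
$$\mu'(u)=n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-u^2)^{(n-1)/2}\in[\sqrt n/4,\sqrt n]\qquad\text{when }nu^2\le1.$$
Let $Y\sim P_v^{\otimes k}$ and condition on the cubes of its points. The mean of $\exp(\mathrm i\sum_jv_ja_j(Y))$ is then
$$\prod_{j\text{ active}}\big(\cos(\omega v_j)+\mathrm i\,\mu(\kappa\delta v_j)\sin(\omega v_j)\big).$$
Its modulus is at least $1-(k/n)\omega^2/2=1/2$. Its argument is $\sum_{j\text{ active}}\arctan\tau_j$, where
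$$\tau_j=\mu(\kappa\delta v_j)\tan(\omega v_j)\in\Big[\frac{\kappa\delta nv_j^2}{4\sqrt k},\ \frac{2\delta n}{\sqrt k}\Big].$$
The $\tau_j$ sum to at most $2\delta\sqrt k\le1$. On $[0,1]$, both $\arctan x$ and $\sin x$ are at least $x/2$. So the imaginary part of the product is at least $\frac{\kappa\delta n}{32\sqrt k}\sum_{j\text{ active}}v_j^2$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^G$, and let $v(\xi)_j=\sin\xi_j$, so that $\mathbb Ev_j^2\ge2/5$. Define $f(\xi,y)=\sin\big(\sum_jv(\xi)_ja_j(y)\big)$. We have shown that
$$\mathbb E_\xi\,\mathbb E_{Y\sim P_{v(\xi)}^{\otimes k}}f(\xi,Y)\ge c_2\delta\sqrt k. \tag{9}$$

*Step 2: the release correlates with individual records.* Let $\Phi(\xi,\xi')$ be the mean of $f(\xi,Y)$ under $Y\sim\mathcal AP_{v(\xi')}$. It depends on $\xi'$ through the likelihood $\prod_ip_{v(\xi')}(x_i)$, so it is smooth with bounded derivatives.

By (9) and accuracy, $\mathbb E\Phi(\xi,\xi)\ge c_2\delta\sqrt k-2\alpha=c_2\delta\sqrt k/2$. If $\xi'$ is independent of $\xi$, then $\mathbb E\Phi(\xi,\xi')=0$, because $f$ is odd in $\xi$. Let $\mathbb E_\rho$ refer to standard Gaussian vectors with cross-covariance $\rho\,\mathrm{Id}$. Gaussian integration by parts gives
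$$\frac d{d\rho}\mathbb E_\rho\Phi=\mathbb E_\rho\sum_j\partial_{\xi_j}\partial_{\xi'_j}\Phi.$$
Integrating over $\rho\in[0,1]$, we find a fixed pair $(\xi,\xi')$ at which this sum is at least $c_2\delta\sqrt k/2$.

Set $P=P_{v(\xi')}$, with density $p$. Differentiating the test and the likelihood shows that the sum equals $\delta\sum_i\mathbb EF_Y(X_i)$, where $X\sim P^{\otimes m}$, $Y\sim\mathcal A(X)$ and
$$F_y(x)=\sum_j\partial_{\xi_j}f(\xi,y)\,\cos(\xi'_j)\,\frac{\phi_j(x)}{p(x)}.$$
Therefore
$$\sum_i\mathbb EF_Y(X_i)\ge c_2\sqrt k/2. \tag{10}$$
The $\phi_j$ have disjoint supports, $|\partial_{\xi_j}f|\le|a_j|$, and $p\ge1/2$. By (8), for every $y$,
$$\int F_y\,dP=0,\qquad|F_y|\le2\omega,\qquad\int F_y^2\,dP\le2/G.$$

*Step 3: correlation costs information.* For $t\ge0$ and $|x|\le1$, we have $e^{tx}\le1+tx+(e^t-1-t)x^2$. Apply the Donsker–Varadhan inequality to the law of $(X_i,Y)$ against the product of its marginals:
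$$I_P(X_i;Y)\ge\frac t{2\omega}\mathbb EF_Y(X_i)-\frac{e^t-1-t}{2G\omega^2}.$$
Sum over $i$ and use (10). With $S=c_2k/(4\sqrt n)$ and $V=mk/(2Gn)$, the sum is at least $tS-V(e^t-1-t)$. Take $t=\log(1+S/V)$ and use $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$. This gives
$$\sum_iI_P(X_i;Y)\ge\frac{c_2k}{8\sqrt n}\log\Big(1+\frac{c_2G\sqrt n}{2m}\Big).$$
For $n=1$, this is the claim. For $n>1$, we have $G\sqrt n\le k\le m$, so the right side is $\gtrsim kG/m\ge k\log(1+G/m)$. ∎

**The lower bound.** Apply Lemma 12 with $J=\lfloor(c_\phi/\delta)^{1/s}\rfloor$. For small $\alpha_0$, we have $J\ge1$ and $G\asymp D$, and the family lies in $\mathcal P$. Independence of the $X_i$ gives $I_P(X;Y)\ge\sum_iI_P(X_i;Y)$.

**Sharpness.** By §7.3, MUS remains accurate when its filter is removed. Data processing, the Donsker–Varadhan inequality and Lemma 10 give
$$I_P(X;Y)\le\mathbb E\log\frac{H(\mathbf z)}{w^{\otimes k}(\mathbf z)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\Gamma\lesssim\alpha^2+k\log(1+D/m).$$
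If $m\le kD$, the last term is at least $\log2$ and absorbs $\alpha^2$. ∎

### 7.5 Proof of Theorem 6

Theorem 4 is the upper bound. Let $\mathcal A$ be $\varepsilon$-IP and $\alpha$-accurate. Theorems 3 and 5 give $\varepsilon\gtrsim k\log(1+D/m)$. Two terms remain.

**The term $\log(1/\alpha)$.** Fix distinct $P,P'\in\mathcal P$, and let $\rho=\int\sqrt{pp'}\in(0,1)$. Privacy gives $\mathcal AP\ge e^{-\varepsilon}\mathcal AP'$. Therefore
$$e^{-\varepsilon}\le1-\mathrm{TV}(\mathcal AP,\mathcal AP')\le\rho^k+2\alpha.$$
Take $\alpha_0\le\min\{\rho,(1-\rho)/4\}$. Then, for every $k\ge1$,
$$\varepsilon\gtrsim1. \tag{11}$$
If $\alpha\ge\alpha_0^k$, then $\rho^k\le\alpha^c$ with $c=\log\rho/\log\alpha_0\in(0,1]$. So $\varepsilon\ge c\log(1/\alpha)-\log3$, and (11) absorbs the constant.

**The term $k^{d/(2s+d)}$.** We use a standard packing argument.

**Lemma 13.** *Suppose that, for every $v\in\{\pm1\}^G$, an $\varepsilon$-IP algorithm run on data from $P_v$ returns a vector within Hamming distance $G/4$ of $v$ with probability at least $1/2$. Then $\varepsilon\ge G/8-\log2$.*

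*Proof.* On any fixed dataset, the algorithm hits each of these Hamming balls with probability at least $e^{-\varepsilon}/2$. Averaged over a uniform $v$, that probability is at most $e^{-G/8}$, by Hoeffding's inequality. ∎

Take $J=\lfloor(k\kappa^2c_\phi^2/16)^{1/(2s+d)}\rfloor$. If $J=0$, then $k$ is bounded and (11) suffices. Otherwise let $\delta=c_\phi J^{-s}$.

Under $P_v^{\otimes k}$, the sum of the signs in cube $j$ has mean $k\kappa\delta v_j/G$ and variance at most $k/G$. By Chebyshev's inequality, its sign fails to equal $v_j$ with probability at most $G/(k\kappa^2\delta^2)\le1/16$. So these signs are within distance $G/4$ of $v$ with probability at least $3/4$. Under $\mathcal AP_v$, the probability is at least $3/4-\alpha\ge1/2$. Lemma 13 and (11) give $\varepsilon\gtrsim G\asymp k^{d/(2s+d)}$. ∎

### 7.6 Proof of Theorem 7

(a) The first released point is an $\varepsilon_1$-IP, $\alpha_0$-accurate sampler of one point. By (11), $\varepsilon_1\gtrsim1$.

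(b) Under $\varepsilon_1$-DP, the output laws on neighbouring datasets have KL divergence at most $\varepsilon_1^2/2$ (Bun and Steinke, 2016). By independence and convexity,
$$I_P(X_i;Y)\le I_P(X_i;Y\mid X_{-i})\le\varepsilon_1^2/2.$$
Here $D\asymp k^{d/(2s)}\le m$, so Theorem 5 gives $m\varepsilon_1^2\gtrsim kD/m$. Hence $m\varepsilon_1\gtrsim\sqrt{kD}\asymp k^{1/2+d/(4s)}$.

(c) We use the identity testing theorem (Valiant and Valiant, 2017). For any known law on $n$ points, $O(\sqrt n/\tau^2)$ samples suffice to distinguish it from every law at $\ell_1$ distance at least $\tau$, with both error probabilities at most $1/10$.

Take $J=\lfloor ck^{2/(4s+d)}\rfloor$. By (11), we may assume $J\ge1$. Let $\delta=c_\phi J^{-s}$, $\tau=\kappa\delta/4$ and $v\in\{\pm1\}^G$, and reduce all distributions to the $2G$ half-cubes. For small $c$, $k$ samples suffice to test $P_v$ at distance $\tau$.

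When the data come from $P_v$, this test accepts the release with probability at least $9/10-\alpha_0$. Given any $\hat P$ at distance at least $\tau$ from $P_v$, it accepts with probability at most $1/10$. So $\|\hat P-P_v\|_1<\tau$ with probability at least $4/5-\alpha_0\ge1/2$.

On the half-cubes, $\|P_v-P_{v'}\|_1$ equals $2\kappa\delta/G$ times the Hamming distance between $v$ and $v'$. On the event above, the sign vector $v'$ for which $P_{v'}$ is nearest to $\hat P$ is therefore within distance $G/4$ of $v$. This vector is a post-processing of $\hat P$, so Lemma 13 and (11) give $\varepsilon\gtrsim G\asymp k^{2d/(4s+d)}$. ∎
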